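# On minimax testing in Kolmogorov distance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Kolmogorov test, minimax hypothesis testing, uniform consistency, Anderson inequality.

**Abstract.** We find the smallest Kolmogorov distance $\rho$ at which a continuous distribution can be distinguished from all alternatives with error probabilities $\alpha$ and $\beta$. The quantity $n\rho^2$ is determined up to an additive absolute constant, uniformly for $\alpha\beta\ge\exp(-n^{1/6})$. The Kolmogorov test attains this accuracy if and only if $\log\beta/\log\alpha$ stays bounded. Otherwise a logarithmic term with coefficient $1/2-1/\pi$ appears. The lower bound then comes from alternatives with square-root cusps. It is attained by a new test that uses the shape of the empirical process near its maximum.

## 1 Introduction

We observe independent $X_1,\dots,X_n$ in $[0,1]$ with unknown distribution function $F$. Put $F_0(x)=x$ and $T(F)=\sup_x|F(x)-F_0(x)|$. The hypothesis $\mathbb H_0:F=F_0$ is tested against
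$$\mathbb H_n:\ F\in\Theta_n(a)=\{F:\ \sqrt n\,T(F)>a\}.$$
No regularity of $F$ is assumed.

For chi-squared tests with a growing number of cells, the test generated by a distance is asymptotically minimax against alternatives separated in that distance [8]. For this and other quadratic distances, separation also characterizes uniform consistency [9]. Ermakov [10] examined the Kolmogorov distance. He proved uniform consistency of the Kolmogorov test on certain subsets of $\Theta_n(a)$, while Massey's example [19] obstructs it on the whole set for small $a$. We ask what the best test achieves on the whole of $\Theta_n(a)$, and when the Kolmogorov test matches it.

Power bounds in terms of $T(F)$ go back to Massey [19] and Birnbaum [3]. The closest earlier result is Ermakov's asymptotic minimaxity of Kolmogorov type tests in the moderate deviation zone [7]. Ingster [13] treated smooth alternatives, and Dümbgen and Wellner [6] improved sensitivity in the tails. Recent minimax bounds such as [15, 22] determine separation rates up to multiplicative constants. These approaches do not give the accuracy considered here.

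Let $a_n$ be the smallest $a$ for which errors $\alpha,\beta$ are attainable. Let $z$ be the upper $\beta$-quantile of the standard normal law and $b$ a Brownian bridge. Let $A$ be the upper $\alpha$-quantile of
$$\sup_x\Bigl(|b(x)|+z\sqrt{x(1-x)}\Bigr).\tag{1.1}$$
The intersection–union principle [2] suggests the test based on (1.1), which achieves essentially $a=A$. Theorem 3.1 shows that
$$a_n^2=A^2-\Bigl(\frac12-\frac1\pi\Bigr)\log\Bigl(1+\frac{z^2}{\log(1/\alpha)+z^{2/3}}\Bigr)+O(1).$$
Theorem 3.2 gives the corresponding result for the Kolmogorov test.

The coefficient has the following origin. Near its maximum a Brownian path looks like a two-sided three-dimensional Bessel process. Its relative entropy with respect to Wiener measure is one per unit of logarithmic scale. A drift can account for only the fraction $2/\pi$ of this entropy, and the rest is evidence against every alternative peaking at that point. Proposition 4.1 makes this precise. It is an inequality of Anderson type [1] for a nonsymmetric functional and arbitrary bounded shifts.

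Section 2 contains the definitions and Section 3 the main theorems. Section 4 describes the test and the least favourable alternatives. Proofs are in the Appendix.

The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ refer to absolute constants unless stated otherwise. We write $\|\cdot\|$ for the supremum norm, $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

## 2 Main definitions

### 2.1 Minimax distance

Tests may be randomized. Denote by $a_n=a_n(\alpha,\beta)$ the infimum of those $a$ for which some test has type I error at most $\alpha$ and type II error at most $\beta$ at every $F\in\Theta_n(a)$.

Let $\hat F_n$ be the empirical distribution function and $\zeta_n=\sqrt n(\hat F_n-F_0)$. Denote by $a_n^K$ the same infimum for the Kolmogorov test of exact level $\alpha$, which rejects for large $\|\zeta_n\|$.

Throughout we assume
$$0<\alpha,\beta\le\tfrac12,\qquad \log\frac1{\alpha\beta}\le n^{1/6}.\tag{2.1}$$

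### 2.2 Gaussian quantiles

Put $z_p=\bar\Phi^{-1}(p)$ and $z=z_\beta$. Let $c_\alpha$ and $A$ be the upper $\alpha$-quantiles of $\|b\|$ and of (1.1). Then
$$z_{\alpha/2}\le 2A-z\le 2c_\alpha,\qquad \alpha\le 2e^{-2c_\alpha^2}.\tag{2.2}$$
Hence $(2A-z)^2\asymp\log(1/\alpha)$ and $A^2\asymp\log(1/\alpha\beta)$. Put
$$N=1+\frac{z^2}{\log(1/\alpha)+z^{2/3}}.$$

## 3 Minimax distance and the Kolmogorov test

**Theorem 3.1.** *Under (2.1),*
$$\Bigl|\,a_n^2-A^2+\Bigl(\frac12-\frac1\pi\Bigr)\log N\Bigr|\le C.$$

**Theorem 3.2.** *Under (2.1), $a_n^K=c_\alpha+z/2+O(1/A)$. Along any sequence of triples $(n,\alpha,\beta)$ satisfying (2.1), the difference $(a_n^K)^2-a_n^2$ is bounded if and only if $\log\beta/\log\alpha$ is bounded.*

**Theorem 3.3.** *Let $\alpha$ be fixed and $\beta\to0$, subject to (2.1). Then*
$$a_n=\frac{z+z_{\alpha/2}}2+\frac{\mathfrak m+o(1)}{(2z)^{1/3}},\qquad \mathfrak m=\mathbf E\max_{t\in\mathbb R}\bigl(W(t)-t^2/2\bigr),$$
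*where $W$ is a two-sided Wiener process.*

The value $\mathfrak m=0.996\ldots$ is computed in [14]. In this regime $a_n^K-a_n\to c_\alpha-z_{\alpha/2}/2$, which is about $0.38$ for $\alpha=0.05$.

We do not identify the bounded remainder in Theorem 3.1. Thus, when both $\alpha$ and $\beta$ are fixed, the exact limit of $a_n$ remains open.

## 4 The test and the least favourable alternatives

For $0<x<1$ put $t=(2x-1)/\min(x,1-x)\in\mathbb R$. For a function $f$ on $[0,1]$ put $f^\sharp(t)=(2+|t|)f(x)$. Comparing covariances gives
$$b^\sharp(t)=\xi+W(t),$$
where $\xi$ is standard normal and independent of $W$. The interval $|t|\le1$ corresponds to $1/3\le x\le2/3$.

Given $a$, put $s=2a-z$ and $\sigma=\sigma(t)=\sqrt{1+|t|}$. The inequality $|f(x)|+z\sqrt{x(1-x)}\le a$ becomes $|f^\sharp(t)|\le B(t)$, where
$$B(t)=a(2+|t|)-z\sigma=s+\tfrac12 s|t|+\tfrac12 z(\sigma-1)^2.$$
Define
$$\nu=(s^2+a^{2/3})^{1/2},\qquad w=\nu^{-2},\qquad\theta=z/4 .$$

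Let $Q$ have density $Z^{-1}\exp(-\theta\max_{[0,w]}W)$ with respect to Wiener measure on $[0,w]$, where $Z$ is the normalizing constant. This is one of the penalized laws of [21]. Let $\kappa$ be the law under $Q$ of the location of the maximum. Put
$$v(r)=\theta\kappa([r,w]),\qquad J=\int_0^wv^2(r)\,dr,\qquad\gamma=J-2\log Z,$$
and
$$D_t(f)=\sum_\pm\Bigl(\sup_{0\le r\le w}f(t\pm r)-\int f(t\pm r)\,\kappa(dr)\Bigr).$$
This functional is nonnegative, convex, and unchanged by adding a constant to $f$.

Define the cusp $m_t$ by $m_t(0)=0$, by $m_t'(t\pm r)=\mp v(r)$ for $0<r<w$, and by $m_t'=0$ elsewhere.

**Proposition 4.1.** *For every Borel function $g$ bounded on $[t-w,t+w]$,*
$$\mathbf E\exp\{-\theta D_t(W+g)\}\le e^{-\gamma},\tag{4.1}$$
*with equality for $g=m_t$. If $\theta^2w\ge2$, then $v(r)\le C\min(\theta,r^{-1/2})$, both $J$ and $\int_0^wv(r)\sqrt{2/(\pi r)}\,dr$ equal $\frac2\pi\log(\theta^2w)+O(1)$, and*
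$$\gamma=(1+2/\pi)\log(\theta^2w)+O(1).$$

In the language of [11], (4.1) identifies a reverse information projection: the mixture of shifted Wiener measures closest to $Q$ is a single shift.

**The test.** Put
$$S(f)=\max\Bigl\{\|f\|-\frac a{20},\ \ \sup_{\pm,\,|t|\le1}\Bigl[\pm f^\sharp(t)-B(t)+\tfrac14D_t(\pm f^\sharp-B)\Bigr]-\frac{\gamma-C_0}z\Bigr\}.$$
The test $K_n^*$ rejects when $S(\zeta_n)>-8/a$.

**The alternatives.** Put $k_t(t')=\mathbf E\,b^\sharp(t)b^\sharp(t')$ and define $u_t$ by
$$u_t^\sharp=m_t+\lambda_tk_t,\qquad\lambda_t=\bigl(a(2+|t|)-m_t(t)\bigr)/\sigma^2(t).$$
Thus $u_t$ equals $a$ at the point corresponding to $t$. Let $\Pi$ be the law of $F_0\pm u_t/\sqrt n$, where the sign is fair and $t$ has density proportional to $\exp(-\sqrt{a\nu}\,|t|)$ on $[-2,2]$.

**Theorem 4.1.** *There are absolute constants $C_0,C_1,\varepsilon,A_0>0$ with the following property. Assume (2.1), $A\ge A_0$ and $2A-z\le\varepsilon A$. Put $\delta_0=(1-2/\pi)(\log N)/(4A)$.*

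*i. For $a=A-\delta_0+C_1/A$, the test $K_n^*$ has type I error at most $\alpha$ and type II error at most $\beta$ on $\Theta_n(a)$.*

*ii. For $a=A-\delta_0-C_1/A$, every test of level $\alpha$ has $\Pi$-average type II error greater than $\beta$.*

## 5 Appendix

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [18] states that $\mathbf P(\sqrt n\|\hat F_n-F\|>y)\le2e^{-2y^2}$. It gives $a_n\le a_n^K\le CA$, so the theorems are trivial for bounded $A$. We therefore assume that $A$, and hence $n$, is large.

Below we always have $a\asymp A$ and $z\le2a$. In particular $a\le Cn^{1/12}$. Put $\epsilon_n=\exp(-cn^{1/4})$. This is smaller than $e^{-Ca^2}$ for any fixed $C$ once $A$ is large.

### 5.1 Reduction to the Gaussian model

We use the Komlós–Major–Tusnády theorem [16]: the uniform empirical process $e_n$ can be coupled with $b$ so that
$$\mathbf P\bigl(\sqrt n\,\|e_n-b\|>C\log n+y\bigr)\le Ce^{-cy}.$$

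**Lemma 5.1.** *i. If $u=\sqrt n(F-F_0)$ and $\|u\|\le4a$, there is a coupling with $\mathbf P(\|\zeta_n-b-u\|>1/a)\le\epsilon_n$.*

*ii. Consider a prior on absolutely continuous $u$ with $u(0)=u(1)=0$ and with $u'$ of total variation at most $Ca$. Suppose a test of level $\alpha$ has average type II error at most $\beta$ against $F_0+u/\sqrt n$. Then, for the observation $b+u$, some test of level $\alpha$ has average type II error at most $\beta(1+C/a^2)$.*

*Proof.* i. We have $\zeta_n=e_n\circ F+u$ and $\|F-F_0\|\le4a/\sqrt n$. Covering $[0,1]$ by intervals of this length gives
$$\mathbf P\bigl(\|b\circ F-b\|>1/(2a)\bigr)\le C\sqrt n\exp(-c\sqrt n/a^3).$$
Combine this with the coupling of $e_n$ and $b$.

ii. Under $\mathbb H_0$, Taylor's formula and integration by parts give
$$\Bigl|\sum_i\log\Bigl(1+\frac{u'(X_i)}{\sqrt n}\Bigr)-\int u'db+\frac12\int u'^2\Bigr|\le Ca\|e_n-b\|+C\,\frac{a^3+a^2\|e_n\|}{\sqrt n}.$$
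Outside an event of probability $\epsilon_n$ we have $\|e_n-b\|\le n^{-1/4}$ and $\|e_n\|\le n^{1/8}$. The right side is then at most $Cn^{-1/6}\le C/a^2$, simultaneously for all $u$.

The Gaussian mixture likelihood ratio has second moment at most $e^{Ca^2}$, so the exceptional event is negligible by the Cauchy–Schwarz inequality. The required test is the conditional expectation, given $b$, of the original test. ∎

All tests used for upper bounds accept only when $\|\zeta_n\|\le2a$. For $\|u\|>4a$ their type II error is therefore at most $2e^{-8a^2}\le\beta$ by DKW. We do not mention this case again.

### 5.2 Proof of Proposition 4.1

The two sides of $t$ are independent. It suffices to consider $D(f)=\sup_{[0,w]}f-\int f\,d\kappa$ and $m(r)=-\int_0^rv$.

If $f(0)=0$, then $\theta\int f\,d\kappa=\int v\,df$. By the Cameron–Martin formula, $\mathbf Ee^{-\theta D(W+m)}=Ze^{-J/2}$, and the law of $W+m$ reweighted by $e^{-\theta D(W+m)}$ is $Q$.

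Put $h=g-m$ and $\psi(y)=\mathbf Ee^{-\theta D(W+m+yh)}$. The integrand is jointly log-concave in $(W,y)$. Marginals of log-concave functions are log-concave [20], so piecewise linear approximation of $W$ shows that $\psi$ is log-concave.

Bound the supremum of $W+m+yh$ from below by its value at the maximum point of $W+m$. After reweighting, this point has law $\kappa$. Hence
$$\psi(y)\le\psi(0)\int\exp\Bigl\{-y\theta\Bigl(h(r)-\int h\,d\kappa\Bigr)\Bigr\}\kappa(dr)=\psi(0)\bigl(1+o(y)\bigr),\qquad y\to0.$$
Log-concavity gives $\psi(1)\le\psi(0)$, which proves (4.1).

The location $r$ and value $y$ of the maximum of $W$ on $[0,w]$ have joint density $ye^{-y^2/2r}/(\pi r^{3/2}\sqrt{w-r})$. Therefore
$$\kappa(dr)=\frac{dr}{\pi Z\sqrt{r(w-r)}}\int_0^\infty ye^{-y^2/2-\theta\sqrt r\,y}dy,\qquad Z=\frac{\sqrt{2/\pi}}{\theta\sqrt w}\Bigl(1+O\Bigl(\frac1{\theta^2w}\Bigr)\Bigr).$$
For $\theta^2r\ge1$ the inner integral is $(\theta^2r)^{-1}(1+O(1/\theta^2r))$. Integration over $[r,w]$ gives
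$$v(r)=\sqrt{\frac2{\pi r}}\,\sqrt{1-\frac rw}\,\Bigl(1+O\Bigl(\frac1{\theta^2r}\Bigr)\Bigr).$$
Together with $v\le\theta$, this implies the remaining assertions. ∎

### 5.3 The process near its maximum

In this subsection and the next we assume the conditions of Theorem 4.1. Then $s\ge1/2$, $a\le z\le2a$, and $N\asymp(a/\nu)^2\asymp\theta^2w$. A bounded factor in $N$ is immaterial, so in these two subsections we redefine $N=(a/\nu)^2$. The constants $\varepsilon$ and $A_0$ are chosen last, so $N$ may be assumed larger than any absolute constant.

Put $\ell=(a\nu)^{-1/2}$. Since $s\le\nu$ and $a\le\nu^3$,
$$w\le\ell\le a^{-2/3}\le N^{-1/2},\qquad a\ell=N^{1/4}=\frac1{\nu\ell}\le\nu.\tag{5.1}$$

Let $R=W-B+s$. Let $M\ge0$ be its maximum and $\tau$ the location of the maximum. Let $\tilde{\mathbf P}$ have density proportional to $e^{sM}$, and put
$$p=\mathbf P(\xi+M>s),\qquad q=\varphi(s)\,\mathbf Ee^{sM}.$$
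As $q\ge\varphi(s)$ and $s^2\le a^2/N$, terms of order $e^{-ca^2}$ are $O(q/a)$.

Put $t_k=kw$ and $I_k=[t_k,t_{k+1})$. Define
$$H_k=\sup_{t\ne t'\in[t_{k-1},t_{k+2}]}\frac{\nu|R(t)-R(t')|}{(|t-t'|/w)^{2/5}},\qquad G_k=\max_{|j-k|\le8}H_j .$$
Let $k_*$ be the index with $\tau\in I_{k_*}$, and put $G=G_{k_*}$.

**Lemma 5.2.** *We have $\mathbf Ee^{sM}\ge c\ell/w$. For every $K\ge1$, $N\ge N_0(K)$ and $\nu\le\eta\le\nu+KN^{1/4}$,*
$$\sum_k\mathbf E\exp\{\eta R(t_k)+KG_k+K|t_k|/\ell\}\le C_K\,\ell/w,\tag{5.2}$$
$$\tilde{\mathbf E}\exp\{K(|\tau|/\ell+N^{1/4}M+G)\}\le C_K.\tag{5.3}$$

*Proof.* On $[0,\ell]$ we have $R(t)\ge W(t)-st/2-1/(4\nu)$. For $0<y\le s\ell/2$, the process $W(t)-st/2$ reaches $y$ before time $\ell$ with probability at least $e^{-sy}/2$, as one sees by reversing its drift. Hence
$$\mathbf Ee^{sM}\ge e^{-1/4}(1+s^2\ell/4)\ge c\ell/w.$$

By (5.1), $\eta\le(K+1)\nu$ and $\eta(\eta-s)\le C_K/\ell$. Also $(\sigma-1)^2\ge\min(t^2,|t|)/6$. Thus
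$$\log\mathbf Ee^{\eta R(t)}=\tfrac12\eta(\eta-s)|t|-\tfrac12\eta z(\sigma-1)^2\le C_K\frac{|t|}\ell-\frac{\min(t^2,|t|)}{12\ell^2}.$$
Reweighting by $e^{\eta R(t_k)}$ gives $W$ a drift of size at most $\eta$, and $|B'(t)|\le\nu(1+|t|/\ell)$. Under the reweighted law, $G_k$ is therefore at most $C_K(1+|t_k|/\ell)$ plus the $2/5$-Hölder seminorm of a Wiener process on an interval of fixed length. This seminorm has Gaussian tails. Summation over $k$ gives (5.2).

On $\{\tau\in I_k\}$ we have $0\le M\le R(t_k)+H_k/\nu$. So (5.3) follows from (5.2), with a larger $K$, and the bound on $\mathbf Ee^{sM}$. ∎

For a functional $\Delta$ of $W$, let $P[\Delta]$ be the probability that $\xi+M+\Delta>s$ holds for at least one of the pairs $(\xi,W)$ and $(-\xi,-W)$.

**Lemma 5.3.** *If $\tilde{\mathbf E}\exp(aN^{-1/10}|\Delta|)\le C$, then*
$$P[\Delta]=2p+2q\bigl(\tilde{\mathbf E}\Delta+O(1/a)\bigr).$$

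*Proof.* Integration in $\xi$ gives
$$\mathbf P(\xi+M+\Delta>s)=p+q\,\tilde{\mathbf E}\int_0^\Delta e^{sy-(M+y)^2/2}dy.$$
The integral differs from $\Delta$ by at most $|\Delta|e^{s|\Delta|}(s|\Delta|+M^2+\Delta^2)$. By (5.3) and $s\le aN^{-1/2}$, this has expectation $O(N^{-3/10}/a)$.

If the inequality holds for both pairs, then $M+\Delta>s$ for one of them. Moreover,
$$\mathbf P(M+\Delta>s)\le\frac{q\,e^{-s^2}}{\varphi(s)}\tilde{\mathbf E}\bigl[e^{s|\Delta|};M+|\Delta|>\tfrac12\bigr]\le Cq\,e^{-s^2/2-cN^{1/4}}.$$
This is $O(q/a)$ because $a^2=N(s^2+a^{2/3})$. ∎

Put $\rho(r)=M-R(\tau+r)$ and
$$Y_t(f)=\int m_t'\,df=\theta\sum_\pm\int\bigl(f(t)-f(t\pm r)\bigr)\kappa(dr),\qquad Y_t=Y_t(R).$$
The bound on $v$ gives $\theta\int r^{2/5}\kappa(dr)\le C\theta^{1/5}$. Hence
$$|Y_t|\le CN^{1/10}H_k,\qquad t\in I_k.\tag{5.4}$$

**Lemma 5.4.** *We have $\tilde{\mathbf E}Y_\tau=\frac4\pi\log N+O(1)$, and*
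$$\tilde{\mathbf E}\sup_{|t|\le\theta^{-2}}\bigl(|Y_{\tau+t}-Y_\tau|+\theta\rho(t)\bigr)\le C,\qquad\tilde{\mathbf E}\sup_{|t|\le4w}\bigl(Y_{\tau+t}-Y_\tau-2\theta\rho(t)\bigr)\le C.$$

*Proof.* **Conditional law.** We use Denisov's decomposition [5]. Given the location of the maximum of a Wiener process on an interval, the two sides seen from the maximum are independent Brownian meanders. An initial segment of a meander, given the rest of the path, is a three-dimensional Bessel bridge starting at zero [12].

Apply this on $[-L,L]$, where $R$ has Cameron–Martin density proportional to $\exp(-\int B'dR)$. Integrate by parts and express the density through $\rho$. We have
$$dB'=s\,\delta_{\{0\}}+\frac{z}{4\sigma^3}\,dt .$$
The atom contributes $e^{-s\rho(-\tau)}=e^{-sM}$, which cancels the weight defining $\tilde{\mathbf P}$. The maximum on $[-L,L]$ eventually equals the global one, so we may let $L\to\infty$.

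We obtain the following description under $\tilde{\mathbf P}$. Given $\tau$ and $y_\pm=\rho(\pm8w)$, the two sides of $\rho$ on $[-8w,8w]$ are independent Bessel bridges from $0$ to $y_\pm$, reweighted by $e^{-V}$, where
$$V=\frac z4\int_{-8w}^{8w}\frac{\rho(r)\,dr}{\sigma^3(\tau+r)}\ge0.$$
The functional $V$ is $C\nu$-Lipschitz in the supremum norm.

Put $\Omega=1+\nu(y_++y_-)\le C(1+G)$. By Jensen's inequality, the normalizing constant of $e^{-V}$ is at least $e^{-C\Omega}$. By (5.3), factors $e^{C\Omega}$ have bounded expectation. In the rest of the proof $\mathbf E$ refers to the unweighted bridges.

**Mean.** For $0\le r\le8w$ write $\rho(r)=|\omega(r)+ry_+\mathbf e/(8w)|$, where $\omega$ is a Brownian bridge in $\mathbb R^3$ and $\mathbf e$ is a unit vector.

Fix $r\le w$. Subtracting from $\omega$ its conditional expectation given $\omega(r)$ yields a process independent of $\omega(r)$, and changes $e^{-V}$ by at most $C\nu|\omega(r)|$. So $|\operatorname{Cov}(|\omega(r)|,e^{-V})|\le C\nu r$. Since $\mathbf E|\omega(r)|=\sqrt{8r/\pi}+O(\nu r)$, we get
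$$\tilde{\mathbf E}\rho(\pm r)=\sqrt{8r/\pi}+O(\nu r).$$
Consequently, by Proposition 4.1,
$$\tilde{\mathbf E}Y_\tau=2\int_0^wv(r)\sqrt{\frac2{\pi r}}\,dr+O\Bigl(\nu\int_0^wv\Bigr)=\frac4\pi\log N+O(1).$$

**Oscillation.** Rescale time by $\theta^2$ and space by $\theta$, so that $\theta=1$. For dyadic $1\le j\le8w$ put
$$U_j=\sup_{|t|\le\min(j,4w)}|Y_{\tau+t}-Y_\tau|,\qquad\rho_j=\min_{j/2\le|t|\le\min(j,4w)}\rho(t).$$
Split the integrals defining $Y$ at $r=j$.

For $r\le j$, use $\int r^{2/5}d\kappa\le C$ and the $2/5$-Hölder seminorm of $\rho$ on $|t|\le\min(2j,8w)$. This seminorm has $L_4$-norm at most $C\Omega j^{1/10}$.

For each $r>j$, the supremum over $t$ of $|\rho(t\pm r)-\rho(\pm r)|+\rho(t)$ has $L_4$-norm at most $C\Omega\sqrt j$, while $\kappa((j,w])\le C/\sqrt j$.

Thus $(\mathbf EU_j^4)^{1/4}\le C\Omega j^{1/10}$. The case $j=1$ gives the first bound of the lemma.

Bessel bridges are stochastically increasing in the endpoint, by coalescing coupling. On the first half of its interval, the bridge ending at zero has bounded density with respect to the Bessel process. A Bessel process started at $y$ reaches $y'<y$ with probability $y'/y$. Hence $\mathbf P(\rho_j\le y')\le Cy'/\sqrt j$ and $\mathbf E\rho_j^{-2/3}\le Cj^{-1/3}$. By the Cauchy–Schwarz inequality,
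$$\mathbf E(U_j-2\rho_j)_+\le\mathbf E\,U_j^{4/3}\rho_j^{-1/3}\le C\Omega^{4/3}j^{-1/30}.$$
Summation over dyadic $j$ gives the second bound. ∎

**Lemma 5.5.** *The variable $\Delta^*=\sup_t\bigl(R(t)+D_t(R)/4\bigr)-M\ge0$ satisfies the condition of Lemma 5.3, and*
$$z\,\tilde{\mathbf E}\Delta^*\le\tfrac4\pi\log N+C.$$

*Proof.* Bounding the suprema in $D_t$ by $M$ gives
$$R(t)+\tfrac14D_t(R)-M\le\bigl(Y_t-2\theta(M-R(t))\bigr)/z.\tag{5.5}$$
Let $\Delta_k$ be the supremum of the left side over $I_k$. Put $M_k=\sup_{I_k}R$ and $h_k=CN^{1/10}H_k/a$. By (5.4), $\Delta_k\le h_k-(M-M_k)/2$. So on $\{\Delta_k\ge0\}$,
$$M-M_k\le2h_k,\qquad e^{sM}\le e^{\nu R(t_k)+CH_k}.$$
Summing over $k$ and using Lemma 5.2 gives the exponential moment bound.

By (5.5) and Lemma 5.4, the indices with $|k-k_*|\le3$ contribute at most $(\frac4\pi\log N+C)/z$ to $\tilde{\mathbf E}\Delta^*$.

If $k_*\ge k+4$ and $\Delta_k\ge0$, then $\sup_{t\ge t_{k+3}}R(t)-M_k\in[0,2h_k]$. This difference is the increment $R(t_{k+3})-R(t_{k+2})$ plus a function of the increments outside $[t_{k+2},t_{k+3}]$. The outside increments also determine $H_k$. After reweighting by $e^{\nu R(t_k)}$, the distinguished increment is still independent of them and Gaussian with variance $w$. The conditional probability of the event is therefore at most $C\nu h_k$.

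The case $k_*\le k-4$ is treated in the same way, using $[t_{k-2},t_{k-1}]$. By (5.2), the distant indices contribute at most
$$C\frac w\ell\sum_k\mathbf E\bigl[e^{\nu R(t_k)+CH_k}\,\nu h_k^2\bigr]\le\frac{C\nu N^{1/5}}{a^2}\le\frac Ca.\qquad∎$$

### 5.4 Proof of Theorem 4.1

Put $\Lambda=(1-2/\pi)\log N$ and $\delta=A-a$. Then $0\le\delta\le C(\log N)/a$ and $\Lambda/(2a)=2\delta_0+O(1/a)$.

By the definition of $A$, we have $\alpha=P[\Delta]$ for
$$\Delta=\max_t\bigl(R(t)-\delta(2+|t|)\bigr)-M\in[-2\delta-\delta|\tau|,\,-2\delta].$$
Lemmas 5.2 and 5.3 give
$$\alpha=2p-2q\bigl(2\delta+O(1/a)\bigr).\tag{5.6}$$
Here and below the implied constants do not depend on $C_1$, provided $N$ is large enough.

**Proof of i.** The functional $S$ is $8$-Lipschitz in the supremum norm. By Lemma 5.1, it suffices to show that $\mathbf P(S(b+u)\le0)\le\beta/2$ when $\|u\|>a$, and that $\mathbf P(S(b)>-16/a)\le\alpha-\epsilon_n$.

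By symmetry we may suppose $u(x)>a$ for some $x$. If $x\notin[1/3,2/3]$, then $S(b+u)\le0$ implies $b(x)\le-0.95a$. This has probability at most $\bar\Phi(2.01a)\le\beta/2$.

Otherwise the corresponding $t$ satisfies $|t|\le1$ and $u^\sharp(t)-B(t)\ge z\sigma$. The variable $D=D_t(W+u^\sharp-B)$ does not depend on $\xi$. Hence
$$\mathbf P(S(b+u)\le0)\le\mathbf E\,\bar\Phi\bigl(z\sigma+W(t)+D/4-(\gamma-C_0)/z\bigr).$$
Apply the inequality $\bar\Phi(y)\le C\lambda^{-1}e^{-\lambda y+\lambda^2/2}$, valid for all real $y$ and $\lambda\ge1$, with $\lambda=z/\sigma$. The factor $e^{-\lambda W(t)}$ only shifts $W$. So (4.1) and Jensen's inequality give
$$\mathbf Ee^{-\lambda W(t)-\theta D/\sigma}\le e^{\lambda^2|t|/2-\gamma/\sigma}.$$
The probability is thus at most $Cz^{-1}e^{-z^2/2-C_0/\sqrt2}$. This is at most $\beta/2$ for a suitable $C_0$.

Under the hypothesis, Lemmas 5.3 and 5.5 and the value of $\gamma$ give
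$$\mathbf P\Bigl(S(b)>-\frac{16}a\Bigr)\le Ce^{-ca^2}+P\Bigl[\Delta^*-\frac{\gamma-C_0}z+\frac{16}a\Bigr]\le2p-2q\Bigl(\frac\Lambda{2a}-\frac Ca\Bigr).$$
Comparison with (5.6), where $\delta=\delta_0-C_1/A$, proves i for large $C_1$.

**Proof of ii.** The derivative of $u_t^\sharp$ is supported in $[-3,3]$ and has total variation $O(a)$. Hence $u_t'$ has total variation $O(a)$, and Lemma 5.1.ii applies.

Suppose ii fails. Then a Gaussian test of level $\alpha$ has average type II error at most $2\beta$. Let $L$ be the Gaussian mixture likelihood ratio. For every $y>0$ we have $2\beta\ge y(\mathbf P(L\ge y)-\alpha)$. Take $y=2a\beta/q$ and use Lemma 5.2 to get
$$\alpha\ge\mathbf P(L\ge y)-\frac qa,\qquad\log y\le\frac{s^2-z^2}2+\log\frac w\ell+C.\tag{5.7}$$

The squared Cameron–Martin norm of $u_t$ is $2J+2\lambda_tm_t(t)+\lambda_t^2\sigma^2$. Also $\lambda_t\sigma^2=B(t)-m_t(t)+z\sigma$. So the likelihood ratio $L_t$ of $u_t$ satisfies
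$$\log L_t=\lambda_t(\xi-s+R(t))+Y_t+Y_t(B)-J+\frac{(B(t)-m_t(t))^2}{2\sigma^2}-\frac{z^2}2.$$
We have $0\le m_t(t)\le\int_0^wv\le C/\nu$ and $B\ge s\sigma$. Hence the fraction is at least $s^2/2-C$. The function $B'$ varies by at most $C\nu$ on $[t-w,t+w]$, so $|Y_t(B)|\le C$.

Put $I=[\tau,\tau+\theta^{-2}]$ and
$$\Xi=|\tau|/\ell+\sup_{t\in I}\bigl(2a(M-R(t))-Y_t\bigr).$$
Suppose $|\tau|\le1$. Keep in $L$ only the positive sign and $t\in I$. Since $0<\lambda_t\le2a$,
$$\log L\ge\min_{t\in I}\lambda_t(\xi-s+M)-\Xi-J+\frac{s^2-z^2}2-\log(\ell\theta^2)-C.$$
By (5.7), $L\ge y$ whenever $\xi+M+\Delta>s$, where
$$\Delta=-\max_{t\in I}\frac{\Xi+J+\log N+C}{\lambda_t}.$$
The same holds for the reflected pair $(-\xi,-W)$.

If $|\tau|>1$, then $W(t)\ge a|t|/12$ for some $|t|>1$. This has probability at most $Ce^{-ca^2}$.

By (5.4) and the definition of $G$, we have $|\Xi|\le|\tau|/\ell+CN^{1/10}G$. So $\Delta$ satisfies the condition of Lemma 5.3. Lemma 5.4 gives $\tilde{\mathbf E}\Xi=-\frac4\pi\log N+O(1)$. Finally,
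$$\Bigl|\frac1{\lambda_t}-\frac1{2a}\Bigr|\le\frac Ca\Bigl(|t|+\frac1a\Bigr),\qquad\tilde{\mathbf E}\tau^2\le\frac CN .$$
Hence $\tilde{\mathbf E}\Delta=-\Lambda/(2a)+O(1/a)$, and (5.7) yields
$$\alpha\ge2p-2q\Bigl(\frac\Lambda{2a}+\frac Ca\Bigr).$$
For $\delta=\delta_0+C_1/A$ and large $C_1$, this contradicts (5.6). ∎

### 5.5 Proof of Theorem 3.1

If $2A-z\le\varepsilon A$, Theorem 4.1 gives $a_n=A-\delta_0+O(1/A)$. Squaring proves the claim.

Now let $2A-z\ge\varepsilon A$, where $\varepsilon>0$ is any fixed number. Constants in this subsection may depend on $\varepsilon$. Then $N$ is bounded. By (2.2), it suffices to prove
$$c_\alpha+z/2-C/A\le a_n\le A+C/A.\tag{5.8}$$

**Upper bound.** The functional (1.1) is $\frac12$-Lipschitz in the Cameron–Martin norm. By the Gaussian isoperimetric inequality [4], it exceeds $A+h$ with probability at most $\bar\Phi(z_\alpha+2h)$.

Take $a=A+4/A$, and reject when (1.1), with $\zeta_n$ in place of $b$, exceeds $A+2/a$. Apply Lemma 5.1, using under the alternative a single point where $|u|>a$. The two errors are at most
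$$\bar\Phi(z_\alpha+2/a)+\epsilon_n\le\alpha\qquad\text{and}\qquad\bar\Phi(z+2/a)+\epsilon_n\le\beta.$$

**Lower bound.** Put $a=c_\alpha+z/2-C_2/A$, so that $s=2a-z\asymp a$. Put $d=\lfloor a\rfloor$ and $g=2a+5/a$. For $1\le j\le d$ let
$$x_j=\tfrac12+j/a^2,\qquad\xi_j=b(x_j)/\sqrt{x_j(1-x_j)},\qquad u_j(x)=g\,\mathbf E[b(x)\xi_j].$$
Then $u_j(x_j)>a$ and $r_{jk}=1-\mathbf E\xi_j\xi_k\asymp|j-k|/a^2$. The uniform prior on the $u_j$ has likelihood ratio
$$L=d^{-1}\sum_k\exp(g\xi_k-g^2/2).$$

Under the shift $u_j$, the observed values are $\xi_k=(1-r_{jk})(g-y)+\eta_k$. Here $y$ is standard normal, and $(\eta_k)$ is a centred Gaussian vector independent of $y$ with $\operatorname{Var}(g\eta_k)\le C|j-k|$. On $\{y\le z+s/2\}$,
$$\log L\le\frac{g^2}2-gy-\log d+\Gamma,\qquad\Gamma=\log\sum_ke^{g\eta_k-c|j-k|}\ge0.$$
Since $\Gamma\le C+\sum_k(g\eta_k-c|j-k|/2)_+$, we have $\mathbf E\Gamma\le C$.

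Put $\log y_*=g^2/2-gz-\log d+C_3$. As $z\ge0$,
$$\bar\Phi(z+h)\ge\beta-\varphi(z)\bigl(h+|h|^3\mathbf 1_{h<0}\bigr).$$
For a suitable $C_3$ and large $A$, it follows that
$$\mathbf P_{u_j}(L\le y_*)\ge\mathbf E\,\bar\Phi\Bigl(z+\frac{\Gamma-C_3}g\Bigr)-\bar\Phi\Bigl(z+\frac s2\Bigr)\ge\beta+\frac{2\varphi(z)}a.$$

Suppose errors $\alpha,\beta$ are attainable on $\Theta_n(a)$. Lemma 5.1 gives a Gaussian test of level $\alpha$ with average type II error at most $\beta+\varphi(z)/a$. Under the mixture, the probability that this test rejects and $L\le y_*$ is at least $\varphi(z)/a$. Hence
$$\alpha\ge\frac{\varphi(z)}{a\,y_*}\ge ce^{-(g-z)^2/2}\ge ce^{-s^2/2}\ge ce^{\varepsilon C_2}e^{-2c_\alpha^2}.$$
For large $C_2$ this contradicts (2.2). ∎

### 5.6 Proof of Theorems 3.2 and 3.3

Let $c_n$ be the exact critical value of $\|\zeta_n\|$. Lemma 5.1 and the isoperimetric inequality give $c_n=c_\alpha+O(1/A)$. The single-point argument of Subsection 5.5 gives $a_n^K\le c_n+z/2+C/A$.

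If $2A-z\ge\varepsilon A$, the matching lower bound follows from (5.8). Otherwise put $h=z/2-C_4/A$ and $a=c_n+h$, and define
$$u(x)=2h\min(x,1-x)+\bigl(c_n-\tfrac12\sqrt n\,(x-\tfrac12)\bigr)_+\mathbf 1_{x\ge1/2}.$$
Then $F_0+u/\sqrt n$ is a distribution function and $u(1/2)=a$.

Write $b(x)=2b(1/2)\min(x,1-x)+b^\circ(x)$, where $b^\circ$ is independent of $b(1/2)$. Consider two events.

- The event $b(1/2)+h\in[-3/a,-2/a]$ has probability at least $ce^{C_4}\beta$.
- The event that $\|b^\circ\|\le1/2$ and that $|b^\circ|\le1/(2a)$ on $[1/2,\,1/2+2c_n/\sqrt n]$ has probability at least $c$.

Since $c_n>0.8$, on their intersection $\|b+u\|\le c_n-1/a$. By Lemma 5.1, the type II error exceeds $\beta$ for large $C_4$. This proves the formula for $a_n^K$.

If $\log\beta/\log\alpha$ is bounded, then (5.8) holds with a fixed $\varepsilon$, so $(a_n^K)^2-a_n^2$ is bounded. If the ratio is unbounded, so is $N$. Since $a_n^K\ge A-C/A$, Theorem 3.1 gives
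$$(a_n^K)^2-a_n^2\ge\Bigl(\frac12-\frac1\pi\Bigr)\log N-C.$$
This proves Theorem 3.2.

For Theorem 3.3 take $a=A$. Then $s$ is bounded, and Lemma 5.3 with $\Delta=0$ gives
$$\alpha/2=\mathbf E\,\bar\Phi(s-M)+O(1/z).$$
By Lemma 5.2, the variables $z^{2/3}|\tau|$ and $z^{1/3}M$ have bounded exponential moments. Near zero, $B(t)-s=zt^2/8+O(|t|+z|t|^3)$. Rescaling time by $(4/z)^{2/3}$ therefore gives
$$\mathbf EM=(\mathfrak m+o(1))(4/z)^{1/3}.$$
Taylor's formula yields $s=z_{\alpha/2}+\mathbf EM+O(z^{-2/3})$. Since $A=(z+s)/2$ and $a_n=A+O(z^{-1}\log z)$, the theorem follows. ∎

## References

1. T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, **6** (1955).
2. R. L. Berger, "Multiparameter hypothesis testing and acceptance sampling," *Technometrics*, **24** (1982).
3. Z. W. Birnbaum, "On the power of a one-sided test of fit for continuous probability functions," *Ann. Math. Statist.*, **24** (1953).
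4. C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, **30** (1975).
5. I. V. Denisov, "A random walk and a Wiener process near a maximum," *Theory Probab. Appl.*, **28** (1984).
6. L. Dümbgen and J. A. Wellner, "A new approach to tests and confidence bands for distribution functions," arXiv:1402.2918.
7. M. S. Ermakov, "Asymptotic minimaxity of tests of Kolmogorov and omega-square types," *Theory Probab. Appl.*, **40** (1995).
8. M. S. Ermakov, "Asymptotic minimaxity of chi-squared tests," *Theory Probab. Appl.*, **42** (1997).
9. M. S. Ermakov, "On uniform consistency of nonparametric tests I," arXiv:2003.05619.
10. M. S. Ermakov, "On uniform consistency of nonparametric tests II," arXiv:2004.07039.
11. P. Grünwald, R. de Heide and W. Koolen, "Safe testing," *J. R. Stat. Soc. B*, **86** (2024).
12. J.-P. Imhof, "Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications," *J. Appl. Probab.*, **21** (1984).
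13. Yu. I. Ingster, "On comparison of the minimax properties of Kolmogorov, $\omega^2$ and $\chi^2$-tests," *Theory Probab. Appl.*, **32** (1987).
14. S. Janson, G. Louchard and A. Martin-Löf, "The maximum of Brownian motion with parabolic drift," *Electron. J. Probab.*, **15** (2010).
15. I. Kim, "High-confidence minimax testing with prescribed errors," arXiv:2606.31593.
16. J. Komlós, P. Major and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. I," *Z. Wahrsch. Verw. Gebiete*, **32** (1975).
17. A. Kolmogorov, "Sulla determinazione empirica di una legge di distribuzione," *G. Ist. Ital. Attuari*, **4** (1933).
18. P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, **18** (1990).
19. F. J. Massey, "A note on the power of a non-parametric test," *Ann. Math. Statist.*, **21** (1950).
20. A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, **34** (1973).
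21. B. Roynette, P. Vallois and M. Yor, "Limiting laws associated with Brownian motion perturbed by its maximum, minimum and local time II," *Studia Sci. Math. Hungar.*, **43** (2006).
22. "Adaptive minimax detection of heterogeneous Gaussian blocks," arXiv:2612.47594.
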